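# No Prior, No Proof: Which Networks Have a Training Set?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks based on implicit bias search for a KKT set: a dataset for which the released weights are a stationary point of margin maximization. Refael et al. showed that a network with one KKT set often has many. We ask which networks have one at all, and whether false ones can be exposed by retraining on them. At every depth, such a network must have balanced neurons. This fact alone undermines the defense of folding a secret shift into the biases, since the resulting imbalance reveals the shift. Our main result is that, for two-layer ReLU networks, balance is essentially the only constraint, even when stationarity is replaced by global optimality. Under explicit and mild geometric conditions, a balanced network is the unique max-margin classifier, among networks of all widths, of a finite binary-labeled set that lies arbitrarily far away. The conditions hold for untrained Gaussian networks. After a perturbation exponentially small in the dimension, they also hold for every KKT point of data lying in a subspace of codimension two. For these networks, even exact retraining cannot authenticate a reconstruction.

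## 1 Introduction

Gradient flow drives homogeneous classifiers toward KKT points of a margin maximization problem [13, 11]. Haim et al. [10] turned this into an attack: given the weights, search for inputs that satisfy the stationarity equation. Refael, Smorodinsky, Lindenbaum and Safran [15] called the solutions *KKT sets*. They showed that merging and splitting points turns one KKT set into others, which can be arbitrarily far away if the data lies in a proper subspace. They also suggested hiding the data domain by a secret shift, which they implemented by adjusting the biases of a trained network.

This picture takes two things for granted. The first is that the released network has a KKT set to begin with. If few networks do, then having one is informative, and a modified network may be recognized as such. The second is that stationarity is the attacker's only test. An attacker can also retrain on a candidate set and compare the outcome with the released network, and split sets can fail this test badly (Example 1). Both points lead to one question:

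> *Which networks are the outcome of margin maximization on some training set, and does being such an outcome say where that set lies?*

We give a necessary condition at every depth, and show that at depth two it is close to sufficient. Section 2 fixes notation, Section 3 states the results, Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the appendices.

**Our contribution.**

- In Subsection 3.1, we show that a network with a shift folded into its biases generally has no KKT set, and that its weights satisfy explicit equations in the shift (Theorem 2). For the constant shifts used in [15], one neuron of an exact KKT point leaves at most two candidates. For this implementation, this answers the question in [15] of whether the model can betray the location of the data.
- In Subsection 3.2, we prove that a broad class of two-layer networks are unique global max-margin classifiers of sets lying outside any given ball, at a prescribed margin (Theorem 3). We assume neither that the network was trained nor that its weights lie in a subspace. We then apply this to random networks (Corollary 4), to trained networks (Theorem 5), and to shifted networks whose balance has been restored (Corollary 6).

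### Additional related work

**Reconstruction and identifiability.** The closest result is Theorem 4 of [15]. It starts from an existing KKT set in a proper subspace, and preserves stationarity and the margin. Tansley and Cartis [18] obtain local manifolds of real-labeled datasets sharing a stationary point, for analytic activations. Neither result addresses optimality, which stationarity does not imply [20]. In the other direction, Smorodinsky et al. [17] give provable reconstruction in one dimension, and Shen et al. [16] prove identifiability for polynomial activations.

**Designing data for a given model.** Liu and Zhu [12] construct teaching sets for linear learners, and Thudi et al. [19] forge minibatches that reproduce training steps. Drabik et al. [7] characterize the optimal univariate ReLU classifiers of a given dataset. Recovery of a planted ReLU network is known in regression [1, 21], where labels can prescribe function values. A binary label only imposes a one-sided constraint, and only points on the margin carry multipliers. These two restrictions are the main difficulty here.

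**Borrowed tools.** Balance is a standard consequence of rescaling invariance [8], and the equations for the shift are an instance of real phase retrieval [2]. We prove optimality with a dual certificate, as in sparse recovery [3]. Our training points lie near places where a neuron's hyperplane meets the decision boundary. Carlini et al. [4] use such places for hard-label model extraction.

## 2 Preliminaries, background and notation

**Notation and terminology.** A two-layer network of width $k$ on $\mathbb R^d$ is
$$\Phi(\theta;x)=\sum_{j=1}^k v_j[\langle w_j,x\rangle+b_j]_+=\sum_{j=1}^k s_j[\langle u_j,\tilde x\rangle]_+,$$
where $\tilde x=(x,1)$, $s_j=\operatorname{sign}v_j$ and $u_j=|v_j|(w_j,b_j)$. We write $\xi_0$ for the last coordinate of $\xi\in\mathbb R^{d+1}$, and identify $\mathbb R^d$ with $\{\xi_0=0\}$. Put
$$N(\theta)=\sum_j\|u_j\|,\qquad \Phi_\infty(z)=\sum_j v_j[\langle w_j,z\rangle]_+ .$$
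The network is *balanced* if $v_j^2=\|w_j\|^2+b_j^2$ for all $j$. We have $N(\theta)\le\frac12\|\theta\|^2$, with equality exactly for balanced networks. *Rescaling* a neuron to $(cw_j,cb_j,v_j/c)$, with $c>0$, leaves $u_j$ unchanged and can balance any nonzero neuron.

**Preliminaries.** The margin problem for $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ and $p>0$ is
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\Phi(\theta;x_i)\ge p\ \text{ for all } i.\tag{P}$$
Following [15], $S$ is a *KKT set* of $\theta$ if, for some $\lambda\ge0$, the loss
$$L(\theta;S,\lambda)=\Big\|\theta-\sum_i\lambda_iy_i\nabla_\theta\Phi(\theta;x_i)\Big\|$$
vanishes. The derivative of the ReLU at zero may take any value in $[0,1]$.

## 3 Networks that have a training set

**Framework.** The attacker knows $\theta$, and may know the margin $p$. We also let the attacker solve (P) globally, at any width, on any candidate set. This idealizes retraining: max-margin solutions describe the limit of weak weight decay [22] and, under further assumptions, of gradient flow at infinite width [5]. The following sets pass this test.

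**Definition 1 (max-margin set).** A finite labeled set $S$ is a *max-margin set* of a two-layer network $\theta$, with margin $p$, if:

1. $y\,\Phi(\theta;x)=p$ for all $(x,y)\in S$.
2. Every two-layer network $\theta'$, of any width, with $y\,\Phi(\theta';x)\ge p$ on $S$ has $N(\theta')\ge N(\theta)$. Equality holds only if $\Phi(\theta';\cdot)=\Phi(\theta;\cdot)$ on all of $\mathbb R^d$.

If $\theta$ is balanced, it is then a global solution of (P), and all global solutions compute the same function. The sets we construct are also KKT sets of the balanced network.

### 3.1 Balance is necessary, and it exposes a secret shift

In this subsection the ReLU network has any depth. First-layer neuron $j$ has incoming weights $(w_j,b_j)$ and a vector $v_j$ of outgoing weights. The proofs are in Appendix A.

**Lemma 1.** For all $\theta$, $S$ and $\lambda$,
$$L(\theta;S,\lambda)^2\ \ge\ \sum_j\frac{(\|w_j\|^2+b_j^2-\|v_j\|^2)^2}{\|w_j\|^2+b_j^2+\|v_j\|^2},$$
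where identically zero neurons are omitted.

In [15, Appendix D], a shift $\mu\in\mathbb R^d$ of the data is implemented by replacing each $b_j$ with $b_j^\mu=b_j-\langle w_j,\mu\rangle$. Call the resulting network $\theta^\mu$.

**Theorem 2.** Suppose that $\theta$ has a KKT set, and let $e$ be a vector with $\langle w_j,e\rangle\ne0$ for some $j$.

(a) $\theta^\mu$ has no KKT set unless $\langle w_j,\mu\rangle\in\{0,2b_j\}$ for every $j$. Moreover, $\inf_{S,\lambda}L(\theta^{te};S,\lambda)/\|\theta^{te}\|\to1$ as $t\to\infty$.

(b) The shift $\mu$ solves the following equations in $\mu'$, whose coefficients are read from $\theta^\mu$:
$$\big(b_j^\mu+\langle w_j,\mu'\rangle\big)^2=\|v_j\|^2-\|w_j\|^2\qquad\text{for all } j.\tag{1}$$
At most two multiples of $e$ solve (1). If $k>d$ and any $d$ of the $w_j$ are independent, the solution in $\mathbb R^d$ is unique unless $(b_j)_j$ lies in one of finitely many hyperplanes. For all $k$ and $d$, a linear program finds $\mu'$ with $|\langle w_j,\mu'-\mu\rangle|\le2|b_j|$ for every $j$.

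None of the guarantees in (b) weakens as the shift grows. Part (a) shows that folding in the shift is not equivalent to training to a KKT point on shifted data. The unmodified attack can therefore fail on $\theta^\mu$ for a reason unrelated to priors: its objective has no zero.

### 3.2 Balance is essentially sufficient

We return to depth two, with all $v_j\neq0$, and use two conditions.

**(G) General position.** Any $\min\{k,d\}$ of the $w_j$ are linearly independent. Also, for every $j$ and all distinct nonempty $C,C'\subseteq[k]\setminus\{j\}$, the vectors $w_j$, $\sum_{i\in C}v_iw_i$ and $\sum_{i\in C'}v_iw_i$ are linearly independent.

**(C) Crossing.** For every $j$, the function $\Phi_\infty$ takes both signs on $w_j^\perp$.

For $d\ge3$, condition (G) holds for almost all weights. If the $w_j$ are linearly independent, then (G) is automatic, and (C) says exactly that there are at least two neurons of each sign. Define
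$$\kappa=\max_{i\ne j}\frac{N(\theta)}{\operatorname{dist}(v_iw_i,\mathbb Rw_j)},\qquad p^*=\min_j\frac{\|u_j\|^2}{2|v_jb_j|},$$
where terms with $v_jb_j=0$ count as $+\infty$. The proofs for this subsection are in Appendix B.

**Theorem 3.** Suppose that $\theta$ satisfies (G), (C) and
$$\min\{k,d\}\ \ge\ \log_2(\kappa k)+9 .$$

(a) For every $p\in(0,p^*)$ and every $r>0$, the network has a max-margin set with margin $p$ whose inputs all have norm greater than $r$.

(b) Suppose that all $k$ preactivations vanish at a point $x^*$. Then every neighborhood of $x^*$ contains the inputs of a max-margin set with margin $p$, for all sufficiently small $p$.

In both cases, $32\kappa k^2$ points suffice.

The dependence on conditioning is very weak. For $1000$ linearly independent neurons, with at least two of each sign, the theorem only asks that $\kappa\le2^{981}$. In that case the points $x^*$ form an affine subspace of codimension $k$. Whenever this subspace meets the interior of the data domain, part (b) places a max-margin set inside the domain.

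The idea is as follows. Around a place where neuron $j$ bends the decision boundary, we put four nearby points whose labels form an XOR pattern. Only neurons whose hyperplanes pass through this small configuration can help to fit it. We show that neuron $j$ bends the boundary in exponentially many places, and we choose these so that any other hyperplane meets few of the configurations. The cheapest way to fit them all is then to use the original neurons.

**Corollary 4 (untrained networks).** Let the $(w_j,b_j)$ be independent standard Gaussian vectors, with half of the $v_j$ equal to $1$ and half equal to $-1$. If $k,d\to\infty$ and $\log k=o(d)$, then Theorem 3 applies with probability tending to one.

Trained networks can be degenerate, for example by having repeated neurons. The next theorem makes no nondegeneracy assumption. Its subspace hypothesis holds at every KKT point of data lying in a subspace of codimension two, since stationarity puts each $w_j$ in the span of the data.

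**Theorem 5 (trained networks).** There is an absolute constant $C_0$ with the following property. Let $\theta$ have width $k$ and $N(\theta)>0$, and let its weights $w_j$ lie in a subspace of codimension two. Suppose that $0<\varepsilon<\frac12$, $d\ge C_0\log(k/\varepsilon)$ and $0<p<p^*$. Then there is a network $\theta'$ that has max-margin sets with margin $p$ outside every ball, and satisfies
$$|\Phi(\theta';x)-\Phi(\theta;x)|\le\varepsilon N(\theta)\|\tilde x\|\qquad\text{for all }x.$$
It is obtained by moving the vectors $u_j$ and adding new ones, with total displacement at most $\varepsilon N(\theta)$.

Finally, a defender can remove the leak of Theorem 2 by rescaling the neurons after the shift, which does not change the function.

**Corollary 6 (shift, then rescale).** Suppose that $\theta$ satisfies (G), (C) and
$$\min\{k,d\}\ge\log_2\big((1+\|\mu\|)\kappa k\big)+9.$$
Then the balanced rescaling of $\theta^\mu$ has max-margin sets with every margin $p<\min_j\|v_jw_j\|$.

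Thus, no test that accepts all globally max-margin networks can reject the rescaled network.

## 4 Examples

**Example 1 (retraining can expose a split).** In $\mathbb R^2$, label $(\pm T,0)$ positively and $(0,0)$ negatively. Every network with margin $1$ on this set has $N\ge|\Phi(\theta;0)|\ge1$. Split each point into two, with second coordinates $\pm r$, as in [15, Theorem 4]. The network $2|x_1|/T-|x_2|/r$ has margin $1$ on the split set, and has $N=4/T+2/r$. On the split set, the original network is therefore suboptimal by an arbitrarily large factor.

**Example 2 (balance alone is not enough).** Let $\Phi(x)=[\langle w_1,x\rangle]_+-[\langle w_2,x\rangle]_+$, for distinct unit vectors with $\|w_1-w_2\|<1$. Wherever $\Phi\ne0$, the linear function $\langle w_1-w_2,x\rangle$ has the same sign and at least the same magnitude. Two neurons represent it with $N=2\|w_1-w_2\|<2$. Hence $\Phi$ is not a max-margin classifier of any dataset. Some hypothesis is therefore needed in Theorem 3, and the perturbation in Theorem 5 cannot be omitted for arbitrary networks.

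## 5 Summary and discussion

Margin maximization forces balance, and a modification that destroys balance can be detected and often undone. At depth two it forces little else. For the networks in Theorem 3, stationarity, the margin value and exact global retraining together place no bound on the distance between a candidate set and the true one.

These results concern what an attacker can *prove* from the weights. They are not statistical privacy guarantees, since our sets contain tight clusters of opposite labels that a realistic prior would reject. We also do not claim that finite-width gradient flow reaches the global optimum on them. We leave open whether the perturbation in Theorem 5 can be removed when $\theta$ is itself globally optimal, and whether Theorem 3 extends to deeper networks.

## Appendix A. Proofs for Subsection 3.1

**Proof of Lemma 1.** Let $r_j$ be the parameter vector equal to $(w_j,b_j,-v_j)$ on neuron $j$ and zero elsewhere. Every choice of ReLU derivative satisfies $\sigma'(t)t=[t]_+$. The chain rule therefore gives $\langle r_j,\nabla_\theta\Phi(\theta;x)\rangle=0$ for every $x$. So the residual defining $L$ has inner product
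$$\langle r_j,\theta\rangle=\|w_j\|^2+b_j^2-\|v_j\|^2$$
with $r_j$. The $r_j$ have disjoint supports, and Bessel's inequality gives the claim. ∎

**Proof of Theorem 2.** Lemma 1 gives $b_j^2=\|v_j\|^2-\|w_j\|^2$, so $\mu$ solves (1).

(a) The imbalance of neuron $j$ in $\theta^\mu$ is $(b_j^\mu)^2-b_j^2$. It vanishes only if $\langle w_j,\mu\rangle\in\{0,2b_j\}$. For $\mu=te$, both $\|\theta^\mu\|^2$ and the bound in Lemma 1 equal $(1+o(1))\,t^2\sum_j\langle w_j,e\rangle^2$. The choice $\lambda=0$ gives the matching upper bound.

(b) For $\mu'=te$, a neuron with $\langle w_j,e\rangle\ne0$ gives a nondegenerate quadratic equation in $t$.

Next, let $W$ have rows $w_j$. Any solution of (1) satisfies $W(\mu'-\mu)=-2b_J$ for some $J\subseteq[k]$, where $b_J$ is the bias vector with the entries outside $J$ set to zero. If $k>d$ and any $d$ rows are independent, no coordinate vector lies in the range of $W$. For $J\ne\emptyset$, the equation therefore confines $b$ to a proper subspace. For $J=\emptyset$, it gives $\mu'=\mu$.

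Finally, (1) reveals each $|b_j|$. The linear inequalities $|b_j^\mu+\langle w_j,\mu'\rangle|\le|b_j|$ are feasible, and each solution satisfies the stated bound. ∎

## Appendix B. Proofs for Subsection 3.2

In B.1–B.3 we assume the hypotheses of Theorem 3. Write
$$N=N(\theta),\quad \hat u_j=u_j/\|u_j\|,\quad a_C=\sum_{i\in C}s_iu_i,\quad \tilde\Phi(\xi)=\sum_j s_j[\langle u_j,\xi\rangle]_+ .$$
Let $F=\operatorname{span}\{w_j\}$, which has dimension $D=\min\{k,d\}\ge9$. Let $P_j$ be the orthogonal projection onto $V_j=F\cap w_j^\perp$. Note that $\kappa\ge1$.

### B.1 Creases and anchors

A nonempty set $C\subseteq[k]\setminus\{j\}$ is a *crease* of neuron $j$ if the cone
$$R(j,C)=\big\{z\in V_j:\ \langle a_C,z\rangle=0,\ \ \langle w_i,z\rangle>0\text{ for }i\in C,\ \ \langle w_i,z\rangle<0\text{ for }i\notin C\cup\{j\}\big\}$$
is nonempty. The crease is *sharp* if $\|P_ja_C\|\ge N/(2\kappa)$.

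**Lemma 7.** Every neuron has at least $2^{D-6}$ sharp creases.

**Proof.** Fix $j$, and let $f$ be the restriction of $\Phi_\infty$ to $V_j$. It takes both signs by (C). The hyperplanes $w_i^\perp$, $i\ne j$, cut $V_j$ into open cells. On the cell with active set $C$, we have $f=\langle a_C,\cdot\rangle$.

By (G), any $D-1$ of the vectors $P_jw_i$, $i\neq j$, are independent. Also by (G), for nonempty $C\not\ni j$, the vector $P_ja_C$ is nonzero and is not parallel to $P_jw_i$ for any $i\notin C\cup\{j\}$. A cell on which $f$ takes both signs gives a crease.

*One such cell exists.* Otherwise, $f$ has a constant strict sign on each cell with $C\ne\emptyset$. Two adjacent cells with nonempty active sets have the same sign, because $f$ does not vanish identically on their common facet.

The union of the half-spaces $\{z\in V_j:\langle w_i,z\rangle>0\}$, $i\ne j$, is open and connected, since any two of them intersect. It remains connected when the codimension-two intersections of hyperplanes are removed. Hence all cells with $C\neq\emptyset$ have the same sign, which contradicts (C).

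*Many such cells exist.* Let $Q$ be a cell on which $f$ takes both signs. The polyhedral cone $\overline Q\cap\{f=0\}$ is pointed and nonzero, so it has an extreme ray, spanned by some $z^*$. The constraints that are tight on an extreme ray have rank $\dim V_j-1=D-2$ [14]. Therefore the set
$$I=\{i\ne j:\langle w_i,z^*\rangle=0\}$$
has at least $D-3$ elements. It has at most $D-2$ elements, because $z^*\ne0$. So the functionals $t_i=\langle w_i,\cdot\rangle$, $i\in I$, are independent on $V_j$.

For small $\xi\in V_j$,
$$f(z^*+\xi)=\ell(\xi)+\sum_{i\in I}v_i[t_i(\xi)]_+$$
with $\ell$ linear. The cells around $z^*$ correspond to the $2^{|I|}$ orthants in the coordinates $t_i$.

If $\ell$ is not in the span of the $t_i$, then $f$ takes both signs in every orthant. Otherwise, the right-hand side is a sum of functions of the individual $t_i$. It takes both signs in the orthant of $Q$, so it has opposite signs on two edges of that orthant. It then takes both signs in all $2^{|I|-2}$ orthants containing these two edges.

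In either case, we obtain a Boolean subcube of at least $2^{D-5}$ creases. Pair them along a free coordinate $i$. The vectors $P_ja_C$ in each pair differ by $P_j(v_iw_i)$, whose norm is at least $N/\kappa$. At least one member of each pair is therefore sharp. ∎

Set $m=\lceil7\kappa k\rceil\le8\kappa k\le2^{D-6}$, and select $m$ sharp creases for each neuron. We will choose one *anchor* $z$ for each selected crease, as follows.

- In case (a) of Theorem 3, let $F'=F$. The anchor lies in $R(j,C)$.
- In case (b), let $F'=F\oplus\mathbb R\tilde x^*$, where $\tilde x^*=(x^*,1)$. The anchor has the form $\frac12\|u_j\|(\tilde x^*+z')$, where $z'\in R(j,C)$ and $x^*+z'$ lies in the interior of the given neighborhood.

Let $Z_j$ be the set of anchors of neuron $j$. In both cases, $z\in Z_j$ satisfies $\langle u_j,z\rangle=\langle a_C,z\rangle=0$, and $\langle u_i,z\rangle\ne0$ for all $i\ne j$.

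**Lemma 8.** The anchors can be chosen so that:

(i) A linear functional on $F'$ that is not a multiple of any $\langle u_i,\cdot\rangle$ vanishes on at most $2k$ anchors.

(ii) $Z_j$ spans $F'\cap u_j^\perp$.

**Proof.** Up to positive scaling, the admissible anchors for $(j,C)$ form a nonempty open subset of $E(j,C)=F'\cap u_j^\perp\cap a_C^\perp$. Choose the anchors one at a time. Let each avoid every subspace that is spanned by earlier anchors and does not contain its own space $E(j,C)$. Only finitely many proper subspaces of $E(j,C)$ are excluded, so this is possible.

Let $\varphi$ be as in (i). If $\varphi$ vanishes on $E(j,C)$, it is a combination of $u_j$ and $a_C$, with a nonzero coefficient on $a_C$. By (G), this happens for at most one $C$ for each $j$. That accounts for at most $k$ anchors.

Each remaining anchor in $\ker\varphi$ lies outside the span of the earlier such anchors, because that span is contained in $\ker\varphi$ and $E(j,C)$ is not. These anchors are therefore independent, and there are at most $\dim F'-1\le k$ of them. This proves (i).

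If (ii) failed, infinitely many pairwise nonproportional functionals on $F'$ would vanish on $Z_j$. Since $|Z_j|=m>2k$, this contradicts (i). ∎

### B.2 The training set and its certificate

Let $h>0$ be small, and put $\tau=\sqrt h$. In case (a), $p$ is fixed. In case (b), we take $p=h$. All limits below are as $h\to0$, with the anchors fixed.

Consider an anchor $z\in Z_j$ with crease $C$, and put $\bar a=a_C+\frac12s_ju_j$. For small $\xi$,
$$\tilde\Phi(z+\xi)=\langle\bar a,\xi\rangle+\tfrac12s_j|\langle u_j,\xi\rangle|.\tag{2}$$
By (G), $u_j$ and $\bar a$ are independent as functionals on $F$. We can therefore fix $\eta$, independent of $h$, with
$$\langle u_j,\eta\rangle=0,\qquad\langle\bar a,\eta\rangle=-\tfrac12s_j\|u_j\|,$$
and with $\eta_0=\|u_j\|/(2p)$ in case (a) and $\eta_0=0$ in case (b). The *center* $c_z=z+h\eta$ then has last coordinate $h\|u_j\|/(2p)$ in both cases.

Let $e_z=P_ja_C/\|P_ja_C\|$. By Lemma 8(ii), there are fixed coefficients with $e_z=\sum_{z'\in Z_j}\omega_{zz'}z'$. Put
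$$e_z^h=\sum_{z'\in Z_j}\omega_{zz'}c_{z'},\qquad \gamma=\hat u_j+\chi\,e_z^h,$$
where the scalar $\chi$ solves
$$\langle\bar a,\gamma\rangle=\frac{\tau}{1-\tau}\,s_jp\,\gamma_0 .$$
We have $e^h_z\to e_z$, $\langle\bar a,e_z\rangle\ge N/(2\kappa)$ and $\|\bar a\|\le N$. So this linear equation is solvable for small $h$, and $\chi$ converges to a limit $\chi^*$ with $|\chi^*|\le2\kappa$.

Let $\alpha$ be the shortest vector in $F$ with $\langle\hat u_j,\alpha\rangle=1$ and $\langle\bar a,\alpha\rangle=s_jp\gamma_0/(1-\tau)$. Define $\beta$ by
$$\gamma=\tau\alpha+(1-\tau)\beta.\tag{3}$$
Since $\alpha_0=0$ and $\langle u_j,e_z^h\rangle=0$, these definitions give
$$\langle\hat u_j,\alpha\rangle=\langle\hat u_j,\beta\rangle=1,\qquad\langle\bar a,\alpha\rangle=s_jp\beta_0,\qquad\langle\bar a,\beta\rangle=0.\tag{4}$$
The vector $\alpha$ stays bounded, and
$$\beta\to\beta^*=\hat u_j+\chi^*e_z,\qquad\|\beta^*\|\le3\kappa.\tag{5}$$

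To the anchor $z$ we attach four labeled vectors:
$$\zeta=c_z\pm h(\alpha+\beta)\ \text{ with label }y=s_j,\qquad \zeta=c_z\pm h(\alpha-\beta)\ \text{ with label }y=-s_j .$$
By (2) and (4),
$$\tilde\Phi\big(c_z\pm h(\alpha+\beta)\big)=s_jh\big(\tfrac12\|u_j\|\pm p\beta_0\big),\qquad \tilde\Phi\big(c_z\pm h(\alpha-\beta)\big)=-s_jh\big(\tfrac12\|u_j\|\mp p\beta_0\big).$$
In all four cases, $\tilde\Phi(\zeta)=yp\,\zeta_0$.

We have $\zeta_0>0$ as soon as $|\beta_0|<\|u_j\|/(2p)$. Since $|\beta_0|\to|v_jb_j|/\|u_j\|$, this holds for small $h$: in case (a) because $p<p^*$, and in case (b) because $p\to0$.

Define the input $x$ by $\tilde x=\zeta/\zeta_0$, and give it the multiplier $\lambda=\zeta_0/(2hm)>0$. Let $S$ consist of these labeled inputs, for all anchors. Then $|S|\le4km\le32\kappa k^2$, and $y\Phi(\theta;x)=p$ on $S$.

In case (a), $\zeta\to z\ne0$ and $\zeta_0\to0$, so $\|x\|\to\infty$. In case (b), $x\to x^*+z'$. Thus $S$ has the required location for all small $h$.

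Our certificate is the positively homogeneous function
$$g(u)=\sum_{(x,y)\in S}\lambda y\,[\langle u,\tilde x\rangle]_+ .$$

**Lemma 9.** For all sufficiently small $h$, we have $g(\pm\hat u_j)=s_j$ for every $j$, and $|g(u)|<1$ for every other unit vector $u$.

**Proof.** For an anchor $z$, write $t=\langle u,c_z\rangle/h$, $A=\langle u,\alpha\rangle$ and $B=\langle u,\beta\rangle$. The identity $[t+M]_++[t-M]_+=t+\max\{|t|,|M|\}$ gives
$$g(u)=\frac1m\sum_js_j\sum_{z\in Z_j}T_z,\qquad T_z=\tfrac12\max\{|t|,|A+B|\}-\tfrac12\max\{|t|,|A-B|\}.$$
In particular, $g$ is even, and
$$|T_z|\le\min\{|A|,|B|\},\qquad T_z=0\ \text{ if }|t|\ge|A|+|B|.\tag{6}$$
At $u=\hat u_j$, the anchors in $Z_j$ have $t=0$ and $A=B=1$, so $T_z=1$. Every other anchor has $|t|\to\infty$. This proves the first claim.

Suppose that the second claim fails. Then there are $h_n\to0$ and unit vectors $u^n\notin\{\pm\hat u_j\}_j$ at which the corresponding certificates satisfy $|g(u^n)|\ge1$. Pass to a subsequence with $u^n\to u$. By (6), each anchor with $\langle u,z\rangle\ne0$ eventually contributes zero. There are three cases.

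*Case 1: $u$ vanishes on $F'$.* Every $\alpha$ is bounded and lies in $F$, so $A\to0$. By (6), $g(u^n)\to0$, a contradiction.

*Case 2: on $F'$, $u$ is not a multiple of any $u_j$.* By Lemma 8(i), at most $2k$ anchors contribute. By (5) and (6), $\limsup|g(u^n)|\le6\kappa k/m<1$, a contradiction.

*Case 3: on $F'$, $u$ is a nonzero multiple of some $u_j$.* Only $Z_j$ contributes, and $\langle u,e_z\rangle=0$ for each $z\in Z_j$. By (5) and (6), $\limsup|g(u^n)|\le|\langle u,\hat u_j\rangle|$. Hence $u=\pm\hat u_j$, and by evenness we may assume that $u=\hat u_j$.

Now $A,B\to1$ for the anchors in $Z_j$. For $A,B>0$ and $\tau\le\frac12$, we have
$$T_z=\tfrac12\big[A+B-\max\{|t|,|A-B|\}\big]_+,\qquad \tfrac12\max\{|t|,|A-B|\}\ge\tau|t|+(\tfrac12-\tau)(A-B).$$
Together with (3), this gives
$$0\le T_z\le\Big[\langle u^n,\gamma\rangle-|\langle u^n,c_z\rangle|/\sqrt{h_n}\Big]_+ .$$
Put $\rho=\langle u^n,\hat u_j\rangle$ and $\Delta=\max_{z\in Z_j}|\langle u^n,c_z\rangle|$. Then $\rho<1$, $\rho\to1$ and $\Delta\to0$.

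By the definition of $\gamma$, we have $\langle u^n,\gamma\rangle\le\rho+M\Delta$ for a constant $M$ independent of $n$. So every $T_z$ is at most $\rho+M\Delta$. For the anchor attaining $\Delta$, this bound improves by at least $\min\{\rho,\Delta/\sqrt{h_n}\}$. Consequently, for large $n$,
$$|g(u^n)|\le\rho+M\Delta-\frac1m\min\Big\{\rho,\frac{\Delta}{\sqrt{h_n}}\Big\}\le\rho<1,$$
which is again a contradiction. ∎

### B.3 Proof of Theorem 3

Fix $h$ small enough for B.2. Let $\theta'$ be any network, with neurons $(s'_l,u'_l)$, that has margin at least $p$ on $S$. By Lemma 9,
$$N(\theta')\ \ge\ \sum_ls'_lg(u'_l)=\sum_S\lambda y\,\Phi(\theta';x)\ \ge\ \sum_S\lambda y\,\Phi(\theta;x)=\sum_js_jg(u_j)=N .$$

Suppose that equality holds. Then each nonzero $u'_l$ is a multiple of some $u_j$. Also, the two networks agree on $S$, since all multipliers are positive. Using $[t]_+=\frac12(|t|+t)$, write the difference of their homogeneous extensions as
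$$\psi(\xi)=\sum_jq_j|\langle u_j,\xi\rangle|+\langle\ell,\xi\rangle,\qquad\ell\in\operatorname{span}\{u_j\}.$$
This function vanishes at every vector $\zeta$ of the construction.

Take the label-signed sum of $\psi$ over the four vectors of an anchor in $Z_j$. Every term that is linear near the anchor cancels, leaving $4hs_j\|u_j\|q_j=0$. Hence all $q_j$ vanish.

It follows that $\ell$ is orthogonal to every $\zeta$, and so to every $c_z$, $\alpha$ and $\beta$. It is then orthogonal to $\gamma$ and $e_z^h$, and so to every $\hat u_j=\gamma-\chi e_z^h$. Thus $\ell=0$, and $S$ is a max-margin set. ∎

We also verify that $S$ is a KKT set when $\theta$ is balanced. The vector $\hat u_j$ maximizes $s_jg(u)-\|u\|$. Fermat's rule and the sum rule for Clarke subdifferentials [6] give
$$\hat u_j=s_j\sum_S\lambda y\,\sigma'_j(x)\,\tilde x$$
for admissible ReLU derivatives $\sigma'_j(x)$. Multiplying by $|v_j|$ gives stationarity in $(w_j,b_j)$. Stationarity in $v_j$ is the identity $g(w_j,b_j)=s_j\|(w_j,b_j)\|=v_j$.

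### B.4 Proofs of Corollary 4, Theorem 5 and Corollary 6

**Proof of Corollary 4.** Condition (G) holds almost surely. By concentration of Gaussian norms [9], with probability $1-O(k^2e^{-cd})$ we have $N\le2k\sqrt d$ and $\operatorname{dist}(w_i,\mathbb Rw_j)\ge\sqrt d/2$ for all $i\ne j$. Then $\kappa\le4k$, and the size condition holds for large $k$ and $d$.

For (C), condition on $w_j$ and evaluate $\Phi_\infty$ on an orthonormal basis of $w_j^\perp$. The $d-1$ values are independent, and each is distributed as $\sum_{i\ne j}v_i[g_i]_+$ for independent standard Gaussians $g_i$. This sum has mean $O(1)$ and variance $\Theta(k)$. By the central limit theorem, each sign has probability at least $1/3$ for large $k$. So (C) fails with probability at most $2k(2/3)^{d-1}$. ∎

**Proof of Theorem 5.** By scaling the output and $p$ together, assume that $N(\theta)=1$. Rescale so that $u_j=(w_j,b_j)$, and pad with zero neurons to width $K=\max\{k,d\}$. Let $V$ be the subspace of codimension two, and put $\delta=\varepsilon/5$. We make four changes.

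1. Lengthen each $w_j$ within $V$, if necessary, to norm at least $\delta/K$. The total displacement is at most $\delta$.

2. Rotate each $w_j$ in turn within $V$, by an angle of at most $\delta$, so that the lines $\mathbb Rw_j$ have pairwise angles at least $\delta/(2K)$. This is possible because each earlier line excludes an arc of length at most $\delta/K$ from an arc of length $2\delta$. The total displacement is at most $2\delta$.

3. In orthonormal coordinates $(z_1,z_2)$ on $V^\perp$, add the four neurons of $\frac\delta5 f$, where
$$f(z)=[z_1]_++[z_2]_+-[\tfrac14z_2-z_1]_+-[\tfrac14z_1-z_2]_+ .$$
Their total norm is below $\delta$.

4. Perturb the weights generically, by a total of at most $\delta$ and as little as needed below, so that (G) holds.

Consider the network after step 3. On $V^\perp$ we have $\Phi_\infty=\frac\delta5f$. Away from the origin, $f$ is positive on the closed positive quadrant and negative on the closed negative quadrant. Every neuron's hyperplane $w_j^\perp$ contains a line of $V^\perp$ through these two quadrants. Hence (C) holds.

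All distances in the definition of $\kappa$ are at least $\delta^2/(4K^2)$, and $N\le2$. So $\kappa\le8K^2/\delta^2$. Steps 1–3 do not decrease $p^*$.

For a sufficiently small perturbation in step 4, condition (C) persists, $\kappa\le9K^2/\delta^2$, and $p<p^*$. The width is now $K+4>d$, so the size condition of Theorem 3 follows from
$$d\ge\log_2\big(9K^2(K+4)/\delta^2\big)+9 .$$
This holds when $C_0$ is large enough. Theorem 3(a) now gives the max-margin sets. The total displacement is at most $5\delta=\varepsilon$, and the bound on the outputs follows because the ReLU is $1$-Lipschitz. ∎

**Proof of Corollary 6.** A shift changes only the biases, so it preserves (G) and (C). It multiplies $N$, and hence $\kappa$, by at most $1+\|\mu\|$. For any biases, $\|u_j\|^2\ge2\|v_jw_j\|\,|v_jb_j|$, so $p^*\ge\min_j\|v_jw_j\|$. Rescaling changes none of these quantities, and Theorem 3(a) applies. ∎
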